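# A Leave-One-Out Proof of Posterior Concentration for Meta-Kriging

Claude

*Autonomous unpublished manuscript*

## 1 Part A: Posterior Concentration of Subset and Meta Posteriors

This note concerns the two spatial priors in the Web Appendix of Guhaniyogi and Banerjee (2018), cited below as GB. One is the centered Gaussian process (GP) with Matérn covariance, which in the plane is

$$\kappa(s,t)=\sigma^2\int e^{i\lambda'(s-t)}f_M(\lambda)\,d\lambda,\qquad f_M(\lambda)\propto(2\nu\phi^2+|\lambda|^2)^{-\nu-1},\tag{1}$$

where $f_M$ is a probability density. The other is the process with compactly supported correlation (CSC), whose covariance is the product $\kappa\kappa_\delta$ of (1) and a taper $\kappa_\delta$. The main result of GB, their Theorem 1.3, gives the rate at which a subset posterior concentrates under the CSC prior. We give a short proof of it under weaker hypotheses. The same proof covers the GP prior, which is their Theorem 1.2.

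GB rely on the general risk theorem of van der Vaart and van Zanten (2011). To apply it they need sample path regularity, spectral tail equivalence, the metric entropy of Sobolev balls, and the link between entropy and small ball probabilities. Rosa (2025) obtains contraction at the same rate from conjugacy, for design densities bounded above and below. That route uses kernel ridge regression theory, estimates for Mercer eigenvalues and eigenfunctions, and the matrix Bernstein inequality.

Our proof uses none of these tools. Its first step adds one site to the design and bounds the posterior risk through a single $(n+1)\times(n+1)$ matrix. Its second step bounds the resulting bias and variance terms, for every configuration of sites, by the same Cauchy–Schwarz inequality. The closest earlier arguments are those of Mourtada and Rosasco (2022) for the first step and Avron et al. (2017) for the second. The remarks below say what is taken from each. Beyond Gaussian conditioning and elementary Fourier analysis, we quote only the extension theorem for Hölder functions.

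### 1.0.1 Notations

We work in the setting of GB.

(a) There are $K$ independent subsets of $n$ observations each. Within a subset, $y_j=w_0(s_j)+\varepsilon_j$. The sites $s_j$ are independent with density $h$ on $[0,1]^2$, and the errors are independent $N(0,1)$ variables, independent of the sites.

(b) The fitted model is $y_j=w(s_j)+\varepsilon_j$, with a GP or CSC prior on $w$ whose parameters are fixed. The posterior from the $k$th subset is $p_k$.

We write $\hat g(\lambda)=\int e^{-i\lambda's}g(s)\,ds$ and $\langle\lambda\rangle=1+|\lambda|$, so that $\langle\lambda+\xi\rangle\le\langle\lambda\rangle\langle\xi\rangle$. Constants hidden in $\lesssim$ depend only on the prior and on $w_0$ and its smoothness. They never depend on $n$, $h$ or the sites.

**Smoothness of the true surface:**

Let $\ell$ be the largest integer strictly below $\chi>0$. The Hölder space $H^\chi$ consists of the functions whose derivatives up to order $\ell$ are bounded, and whose derivatives of order $\ell$ are Hölder continuous with exponent $\chi-\ell$. These spaces decrease as $\chi$ increases. By Whitney's theorem, each member of $H^\chi[0,1]^2$ extends to a member of $H^\chi(\mathbb R^2)$ (Stein, 1970, Chapter VI). Multiplying by a smooth cutoff makes the extension compactly supported.

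**Distances between probability measures:**

Let $\|w\|_2^2=\int w^2h$. For a distribution $\pi$ of $w$, put

$$W(\pi)=\int\|w-w_0\|_2\,\pi(dw),\qquad D(\pi)=\int\|w-w_0\|_2^2\,\pi(dw).$$

Then $W(\pi)$ is the Wasserstein distance $d_{W_{1,\zeta}}(\pi,\delta_{w_0})$ of GB, and $W(\pi)^2\le D(\pi)$.

**Framework:**

Given sites $s_0,s_1,\dots,s_n\in[0,1]^2$, let $\Sigma$ be the prior covariance matrix of $(w(s_0),\dots,w(s_n))$. For a real or complex function $g$, let $\mathbf g$ be the column of its values at these sites. Define

$$A=(I+\Sigma)^{-1},\qquad Q(g)=\mathbf g^*A\,\mathbf g .$$

Note that $0\preceq A^2\preceq A\preceq I$ and $I-A=A\Sigma$.

### 1.1 Results

The first result requires no smoothness.

**Theorem 1.1** *Let $w_0$ be bounded and measurable. Let the prior be a centered Gaussian process with continuous covariance and variance at most $\sigma^2$. If $s_0,\dots,s_n$ are independent with density $h$, then*

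$$E_{w_0}D(p_k)\le\frac{(1+\sigma^2)^2}{n+1}\,E\big[Q(w_0)+2\operatorname{tr}(A\Sigma)\big].\tag{2}$$

**Remark:** The proof combines the leave-one-out kriging formulas (Dubrule, 1983) with exchangeability, a device used for kernel methods by Zhang (2003). Inequality (2) is a covariance matrix counterpart of Theorem 1 of Mourtada and Rosasco (2022). They treat the ridge estimator in a well-specified linear model, and pass to the population covariance by operator concavity. By stopping at the finite matrix we avoid that step and any study of the population spectrum. We also do not need $w_0$ to lie in the reproducing kernel Hilbert space of the prior.

**Condition on the taper:**

The taper is a stationary correlation function, so $\kappa_\delta(s,t)=E\,e^{i\Xi'(s-t)}$ for a random vector $\Xi$. Following Furrer et al. (2006), GB assume that $\Xi$ has a density bounded by $M_\delta(1+|\lambda|^2)^{-\nu-1-\mu}$ for some $\mu>0$. We need only the consequence

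$$P(|\Xi|>t)\lesssim t^{-2\nu},\qquad t>0.\tag{3}$$

The GP prior is the case $\Xi=0$.

**Theorem 1.2** *Assume that*

1. *the prior covariance is $\kappa\kappa_\delta$, where $\kappa$ is the Matérn kernel (1) with $\nu>0$ and $\kappa_\delta$ satisfies (3);*
2. *$w_0\in H^\chi[0,1]^2$ for some $\chi>0$.*

*Put $\beta=\min(\nu,\chi)$. There is a constant $B$, independent of $n$, $k$ and $h$, such that $E_{w_0}D(p_k)\le Bn^{-\beta/(\nu+1)}$ for all $n\ge1$. Consequently, for every $\epsilon>0$,*

$$P_{w_0}\big[W(p_k)>\epsilon\big]\le\frac{B}{\epsilon^2}\left(\frac1n\right)^{2\min(\nu,\chi)/(2\nu+2)}.$$

**Remark:** This contains Theorems 1.2 and 1.3 of GB. They assume in addition that $\min(\nu,\chi)>1$ and that $w_0$ belongs to the Sobolev space $S^\chi[0,1]^2$. Their sample path lemma (Lemma 1.5) is proved only for $\nu<1$, outside the range of their theorem. No such lemma is needed here.

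For completeness we also pass to the meta posterior, although Theorem 1.2 does not depend on this. We use the kernel geometric median of Minsker et al. (2014), with the radial basis kernel $\rho(u,v)=\exp(-\|u-v\|_2^2)$. Embed a distribution $\pi$ as $x_\pi=\int\rho(u,\cdot)\,\pi(du)$ in the Hilbert space with reproducing kernel $\rho$, and put $d_\rho(\pi)=\|x_\pi-x_{\delta_{w_0}}\|$. Since $2-2\rho(u,v)\le2\|u-v\|_2^2$, we have $d_\rho(\pi)\le\sqrt2\,W(\pi)$.

Let $x^*$ minimize $\sum_k\|x-x_{p_k}\|$, and let $r_k=\|x^*-x_{p_k}\|$. If all $r_k$ are positive, the vanishing of the gradient gives $x^*=\sum_ka_kx_{p_k}$ with probability weights $a_k\propto1/r_k$. Otherwise, put all the weight on an index with $r_k=0$. The meta posterior is $\pi^*=\sum_ka_kp_k$.

**Theorem 1.3** *Under the assumptions of Theorem 1.2, the following hold for every $K$.*

1. *For $0<\epsilon\le1$, $\;P_{w_0}[W(\pi^*)>\epsilon]\le128\,B\,\epsilon^{-4}n^{-\beta/(\nu+1)}$.*
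2. *Let $\epsilon>0$, $0<p<\alpha<1/2$ and $C_\alpha=(1-\alpha)/\sqrt{1-2\alpha}$. If $P_{w_0}[d_\rho(p_k)>\epsilon]\le p$ for all $k$, then*

$$P_{w_0}\big[d_\rho(\pi^*)>C_\alpha\epsilon\big]\le\exp\left(-K\left[(1-\alpha)\log\frac{1-\alpha}{1-p}+\alpha\log\frac\alpha p\right]\right).\tag{4}$$

**Remark:** Part 1 gives Wasserstein convergence of the meta posterior as $n\to\infty$, however $K$ varies. This includes both regimes discussed by GB. Part 2 and its proof are due to Minsker (2015).

GB quote (4) as their Theorem 1.4, but with $W$ in place of the Hilbert distance $d_\rho$. We do not claim that form, because it fails for general independent random measures. To see this, take $K=3$, $\alpha=2/5$, $p_2=\delta_{w_0+u}$ and $p_3=\delta_{w_0-u}$ with $\|u\|_2=\epsilon/2$. Let $p_1$ be $\delta_{w_0+v}$ with probability $p/2$, where $v\perp u$, and $\delta_{w_0}$ otherwise. By symmetry $r_2=r_3\ge\|x_{p_2}-x_{p_3}\|/2$. Also $r_1\le2$, so $a_1$ is bounded below uniformly in $v$. For large $\|v\|_2$ this gives $P[W(\pi^*)>C_\alpha\epsilon]\ge p/2$, whereas the right side of (4) is $O(p^{6/5})$ as $p\to0$.

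## Part B: Proofs of the results

**Proof of Theorem 1.1** Let $s_1,\dots,s_n$ be the sites of the subset and let $s_0$ be an independent draw from $h$. Condition on all $n+1$ sites.

Under the fitted model, $(y_0,\dots,y_n)$ is centered Gaussian with precision matrix $A$. Conditioning $y_0$ on the other responses and removing its unit noise variance shows that the posterior mean and variance of $w(s_0)$ are

$$m=-\frac1{A_{00}}\sum_{j\ge1}A_{0j}y_j,\qquad v=\frac1{A_{00}}-1.$$

Conditioning does not increase a Gaussian variance, so $1/A_{00}\le1+\sigma^2$.

Under the true model,

$$A_{00}\,(w_0(s_0)-m)=(A\mathbf w_0)_0+\sum_{j\ge1}A_{0j}\varepsilon_j .$$

Averaging over the errors and using $(A^2)_{00}\le A_{00}\le1$ gives

$$\begin{aligned}A_{00}^2\,\big[E_\varepsilon(w_0(s_0)-m)^2+v\big]&=(A\mathbf w_0)_0^2+\big[(A^2)_{00}-A_{00}^2\big]+\big[A_{00}-A_{00}^2\big]\\&\le(A\mathbf w_0)_0^2+2(1-A_{00}).\end{aligned}$$

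By Fubini's theorem, the bracket on the left has expectation $E_{w_0}D(p_k)$. Hence

$$E_{w_0}D(p_k)\le(1+\sigma^2)^2\,E\big[(A\mathbf w_0)_0^2+2(1-A_{00})\big].$$

The sites are exchangeable, so the index $0$ on the right may be replaced by an average over all $n+1$ indices. Since $|A\mathbf w_0|^2\le Q(w_0)$ and $\operatorname{tr}(I-A)=\operatorname{tr}(A\Sigma)$, this yields (2). ∎

The rest of the proof of Theorem 1.2 holds for arbitrary fixed sites. Let $\Lambda$ have density $f_M$ and be independent of $\Xi$. The spectral density of $\kappa\kappa_\delta$ is $f(\lambda)=\sigma^2Ef_M(\lambda-\Xi)$, which is $\sigma^2$ times the density of $\Lambda+\Xi$. It satisfies

$$f(\lambda)\gtrsim\langle\lambda\rangle^{-2\nu-2},\qquad\int_{|\lambda|>t}f(\lambda)\,d\lambda\lesssim t^{-2\nu}.\tag{5}$$

The first bound follows by taking expectations in $f_M(\lambda-\Xi)\gtrsim(\langle\lambda\rangle\langle\Xi\rangle)^{-2\nu-2}$. The second follows from (1) and (3), since $|\Lambda+\Xi|>t$ forces $|\Lambda|>t/2$ or $|\Xi|>t/2$. With $e_\lambda(s)=e^{i\lambda's}$, the spectral representation reads

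$$\Sigma=\int\mathbf e_\lambda\mathbf e_\lambda^*\,f(\lambda)\,d\lambda.\tag{6}$$

**Lemma 1.4** *For bounded $g$, $Q(g)\le(n+1)\|g\|_\infty^2$. For a Schwartz function $g$,*

$$Q(g)\lesssim\int|\hat g(\lambda)|^2\langle\lambda\rangle^{2\nu+2}\,d\lambda .$$

**Proof** The first bound follows from $A\preceq I$. For the second, put $c=A\mathbf g$. Fourier inversion, the Cauchy–Schwarz inequality and (6) give

$$Q(g)^2=|c^*\mathbf g|^2=\left|\frac1{(2\pi)^2}\int\hat g(\lambda)\,c^*\mathbf e_\lambda\,d\lambda\right|^2\le c^*\Sigma c\int\frac{|\hat g|^2}{f}.$$

Now use $c^*\Sigma c\le c^*(I+\Sigma)c=Q(g)$ and the lower bound in (5). ∎

We apply this lemma once to a plane wave and once to a smoothed copy of $w_0$. Bounding the trace one frequency at a time is the ridge leverage method of Avron et al. (2017), who use it for the Gaussian kernel; see also Bach (2017). Worst-case bounds for this trace are studied by Janz et al. (2026), and we claim no novelty for its order. The smoothing of $w_0$ is the classical one, also used by van der Vaart and van Zanten (2011) and by GB.

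**Lemma 1.5** *Under the assumptions of Theorem 1.2, for all $s_0,\dots,s_n\in[0,1]^2$,*

$$Q(w_0)+\operatorname{tr}(A\Sigma)\lesssim n^{1-\beta/(\nu+1)}.$$

**Proof** Put $R=n^{1/(2\nu+2)}$, so that the required bound is $nR^{-2\beta}$. Suppose $G\ge0$ is integrable and $\int_{|\lambda|>t}G\lesssim t^{-2\beta}$ for $t\ge1$. Since $\beta\le\nu$, integrating the tail gives

$$\int\min\{n,\langle\lambda\rangle^{2\nu+2}\}\,G(\lambda)\,d\lambda\lesssim1+\int_1^Rt^{2\nu+1}\,t^{-2\beta}\,dt\lesssim nR^{-2\beta}.\tag{7}$$

We use (7) with $G=f$ and with $G=|\hat w_0|^2$.

*The trace.* Fix a smooth compactly supported function $\psi$ equal to $1$ on $[0,1]^2$. Lemma 1.4 gives both $Q(e_\lambda)\le n+1$ and

$$Q(e_\lambda)=Q(\psi e_\lambda)\lesssim\int|\hat\psi(\xi)|^2\langle\lambda+\xi\rangle^{2\nu+2}\,d\xi\lesssim\langle\lambda\rangle^{2\nu+2}.$$

By (6), $\operatorname{tr}(A\Sigma)=\int Q(e_\lambda)f(\lambda)\,d\lambda$. By (5) and (7), this is $\lesssim nR^{-2\beta}$.

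*The true surface.* Extend $w_0$ to a compactly supported member of $H^\beta(\mathbb R^2)$. Fix a Schwartz function $\theta$ such that $\hat\theta$ equals $1$ near the origin and vanishes outside the unit disc. Then $\int\theta=1$, and all moments of $\theta$ of positive order vanish. For $t\ge1$ define the Schwartz function

$$g_t(s)=\int\theta(x)\,w_0(s-x/t)\,dx,\qquad\text{so that}\qquad\hat g_t(\lambda)=\hat\theta(\lambda/t)\,\hat w_0(\lambda).$$

In multi-index notation, the Taylor remainder

$$T_x(s)=w_0(s-x)-\sum_{|j|<\beta}\partial^jw_0(s)\frac{(-x)^j}{j!}$$

satisfies $|T_x(s)|\lesssim|x|^\beta$. It also vanishes outside two translates of the support of $w_0$. Hence $\|T_x\|_{L^q(\mathbb R^2)}\lesssim|x|^\beta$ for $q=2$ and $q=\infty$. The moment conditions give $g_t-w_0=\int\theta(x)T_{x/t}\,dx$, and therefore

$$\|g_t-w_0\|_{L^q(\mathbb R^2)}\lesssim t^{-\beta},\qquad q=2,\infty.\tag{8}$$

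Since $\hat g_t$ vanishes for $|\lambda|>t$, Plancherel's identity and the case $q=2$ give $\int_{|\lambda|>t}|\hat w_0|^2\lesssim t^{-2\beta}$. Thus (7) applies to $|\hat w_0|^2$. Lemma 1.4 and the case $q=\infty$ now yield

$$Q(w_0)\le2Q(w_0-g_R)+2Q(g_R)\lesssim nR^{-2\beta}+\int_{|\lambda|\le R}\langle\lambda\rangle^{2\nu+2}|\hat w_0(\lambda)|^2\,d\lambda\lesssim nR^{-2\beta}.\qquad∎$$

**Proof of Theorem 1.2** Inserting Lemma 1.5 into (2) gives $E_{w_0}D(p_k)\le Bn^{-\beta/(\nu+1)}$. The probability bound follows from $W(p_k)^2\le D(p_k)$ and Markov's inequality. ∎

This completes the proof of the main theorem. We turn to the meta posterior.

**Proof of Theorem 1.3** *Part 1.* Write $D_k=D(p_k)$ and $\eta=(2K^{-1}\sum_kD_k)^{1/2}$. By minimality of $x^*$,

$$\frac1K\sum_kr_k\le\frac1K\sum_kd_\rho(p_k)\le\eta .$$

The triangle inequality then gives $d_\rho(\pi^*)\le2\eta$. Moreover, $a_kr_k$ is either $0$ or $(\sum_j1/r_j)^{-1}\le K^{-2}\sum_jr_j$, so $a_kr_k\le\eta/K$.

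The measure $p_k$ is Gaussian. In an eigenbasis of its covariance, the coordinates of $w-w_0$ are independent $N(b_j,v_j)$ variables with $\sum_j(b_j^2+v_j)=D_k$. Using $e^x\ge1+x$,

$$\left(\int\rho(w,w_0)\,p_k(dw)\right)^{-2}=\prod_j(1+2v_j)\,e^{2b_j^2/(1+2v_j)}\ge1+2D_k .$$

Pairing $x_{\delta_{w_0}}-x_{p_k}$ with the unit vector $x_{\delta_{w_0}}$ therefore gives

$$r_k+2\eta\ge d_\rho(p_k)\ge1-(1+2D_k)^{-1/2}\ge\frac{D_k}{1+2D_k}.$$

Multiply by $a_k(1+2D_k)$ and sum over $k$ to get

$$D(\pi^*)\le\eta(1+\eta^2)+2\eta\,(1+2D(\pi^*)).$$

If $\eta\le\epsilon^2/8\le1/8$, this implies $W(\pi^*)^2\le D(\pi^*)\le8\eta\le\epsilon^2$. Hence $P_{w_0}[W(\pi^*)>\epsilon]\le64\,\epsilon^{-4}E_{w_0}\eta^2$, and Theorem 1.2 gives the claim.

*Part 2.* Suppose that $z=d_\rho(\pi^*)>C_\alpha\epsilon$, and move $x^*$ toward $x_{\delta_{w_0}}$ at unit speed. If $d_\rho(p_k)\le\epsilon$, the distance to $x_{p_k}$ initially decreases at rate at least $\sqrt{1-\epsilon^2/z^2}>\alpha/(1-\alpha)$. Every other distance increases at rate at most $1$. Since $x^*$ minimizes the sum of the distances, more than $\alpha K$ indices must satisfy $d_\rho(p_k)>\epsilon$. These events are independent and each has probability at most $p$, so Chernoff's binomial bound gives (4). ∎
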